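\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\begin{center}
{\Large\bf The Worst-Case Convergence Rate of the $m$D-SPM\\[1mm]
for Large Ill-Conditioned Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In [D. K. Salkuyeh, A generalization of the 2D-DSPM for solving linear system
of equations, arXiv:0906.1798], the $m$D-SPM was proposed for symmetric positive
definite systems $Ax=b$ of order $n$. Each step corrects the $m$ unknowns with
the largest residuals. The estimate proved there gives the factor
$1-m/(n\kappa)$ per step for the squared $A$-norm of the error, where $\kappa$
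is the condition number. We study how far $\kappa$ can be lowered in this
factor. For all sufficiently large $\kappa$ and all $n\ge 2m$, it can be
replaced by $\kappa-\frac1{12\kappa}+C\kappa^{-3/2}$, at the cost of a single
factor $2$ in the error bound. The term $\frac1{12\kappa}$ is best possible.
When $n/m$ is large enough in terms of $\kappa$, we construct systems with unit
diagonal, and initial guesses, for which every step is slower than the factor
given by $\kappa-\frac1{12\kappa}-C\kappa^{-3/2}$. Here $C$ is an absolute
constant. For every $\kappa>1$ and large $n/m$, the same construction rules out
the value $\kappa-1$. The results include the Gauss--Southwell method, which is
the case $m=1$.
\end{abstract}

\section{Introduction}

Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite (SPD), with
condition number $\kappa=\lambda_{\max}(A)/\lambda_{\min}(A)$, and let $x_*$ be
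the solution of
\begin{equation}\label{sys}
Ax=b.
\end{equation}
Relaxation methods for (\ref{sys}) change a few unknowns at a time so that the
corresponding equations hold. They are orthogonal projection methods in the
sense of \cite{Saad}. Ujevi\'c \cite{Ujevic} and Jing and Huang \cite{Jing}
studied such methods with two corrections per step. In \cite{DKS}, Salkuyeh
passed to $m$ corrections, made where the residual is largest in absolute value.
We use the name $m$-dimensional successive projection method ($m$D-SPM) for the
method with this selection rule. Theorem 3 of \cite{DKS} implies that the error
$d_k=x_*-x_k$ after $k$ steps satisfies
\begin{equation}\label{old}
\|d_k\|_A^2\le\Big(1-\frac{m}{n\kappa}\Big)^k\|d_0\|_A^2 .
\end{equation}

For $m=1$ this is the Gauss--Southwell method. Estimates of the type (\ref{old})
for it can be found in \cite{GO,FS}, and refinements that use more information
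about $A$ are given in \cite{Nutini} and, for blocks, in \cite{NLS}. A single
step can nearly attain (\ref{old}) when $m/n$ is small. This happens for
$A=I-(1-1/\kappa)\one\one^T/n$ and $d_0=\one$, where $\one$ is the vector of
ones. It is less clear that a whole run can do so, because nearly all residual
components would have to stay close to the largest one, although each step
annihilates $m$ of them. The closest earlier result that we know is due to
Stich, Raj and Jaggi \cite[Section 2.2]{Stich}. For $m=1$ and the matrices just
mentioned, they found runs that cycle through the indices and whose progress
stays within a constant factor of that of a random step. For large $n$ and
$\kappa$, these runs are about four times faster than (\ref{old}). For cyclic
and randomly permuted orderings, worst-case orders of complexity are studied in
\cite{SunYe,LiSun}.

Here we ask for which numbers $K$ the factor in (\ref{old}) can be replaced by
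$1-m/(nK)$, if a constant is allowed in front of the bound. We show that when
$\kappa$ is large, and $n/m$ is large enough in terms of $\kappa$, the infimum of
these numbers is
\[
\kappa-\frac{1}{12\kappa}+O(\kappa^{-3/2}).
\]
The upper bound holds for all $n\ge2m$ (Theorem \ref{upper}). The lower bound
holds already for matrices with unit diagonal (Theorem \ref{lower}). We also
show that $K=\kappa-1$ fails for every $\kappa>1$ once $n/m$ is large. Thus the
leading constant in (\ref{old}) is sharp for every $m$, and the first correction
to it is determined.

The lower bounds come from a theorem that turns a sequence of corrections of
prescribed lengths into a true run of the method on a larger system. Two
ingredients of its proof have earlier sources. Runs that reproduce themselves up
to a cyclic shift and a scaling appear in \cite{Stich}. Toeplitz matrices with
harmonic entries, whose norms are much smaller than those of their triangular
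parts, are classical, and Oswald \cite{Oswald} used this phenomenon to obtain
slow examples for SOR.

We write $\langle x,y\rangle=y^Tx$ and $\|x\|_M^2=\langle Mx,x\rangle$ for an SPD
matrix $M$. The columns of the identity matrix are denoted by $e_i$, and the
vectors $\pm e_i$ are called signed coordinate vectors.

Section 2 recalls the method, and Section 3 proves the improved estimate. The
construction of slow runs occupies Section 4. In Section 5 it is applied to two
examples, which give the lower bounds. Section 6 concludes the paper.

\section{A short account of the $m$D-SPM}

Let $r_k=b-Ax_k=Ad_k$. Choose a set $\I_k$ of $m$ indices at which $|r_{k,i}|$
is largest, ties being broken in any way, and let $E_k$ be the matrix with
columns $e_i$, $i\in\I_k$. One step of the method is
\[
y_k=(E_k^TAE_k)^{-1}E_k^Tr_k,\qquad x_{k+1}=x_k+E_ky_k .
\]
We index the components of $y_k$ by $\I_k$. An outer iteration of Algorithm 1 in
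\cite{DKS} consists of $n$ such steps. By Theorems 1 and 3 of \cite{DKS} and
their proofs,
\begin{equation}\label{S}
S(r_k):=\|d_k\|_A^2-\|d_{k+1}\|_A^2=\langle y_k,E_k^Tr_k\rangle
\ge\frac{m}{n\lambda_{\max}(A)}\|r_k\|_2^2 .
\end{equation}
Since $\|r_k\|_2^2\ge\lambda_{\min}(A)\|d_k\|_A^2$, this gives (\ref{old}). The
errors do not depend on $b$ once $d_0$ is given, and they do not change when $A$
is multiplied by a positive number.

\section{An improved convergence estimate}

In this section $n\ge2m$, and $A$ is scaled so that $\lambda_{\max}(A)=1$. Put
$\mu=1/\kappa$ and $h=\mu m/n$. As long as $d_k\ne0$, define $\ell_k,\rho_k>0$
and $\xi_k\ge0$ by
\[
\ell_k^2=\frac{\mu}{n}\|d_k\|_A^2,\qquad
\rho_k^2=\frac1m\|E_k^Tr_k\|_2^2,\qquad
S(r_k)=m\ell_k^2(1+\xi_k).
\]
Then $\ell_{k+1}^2=(1-h(1+\xi_k))\ell_k^2$, so $\xi_k$ measures the gain of step
$k$ over (\ref{old}). The next lemma says that if this gain is small, then the
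corrections have modulus about $\rho_k$ and the error components have modulus
about $\kappa\rho_k$.

\begin{lemma}\label{onestep}
We have $\ell_k^2\le\rho_k^2\le(1+\xi_k)\ell_k^2$, and
\begin{align}
\sum_{i\in\I_k}\big||y_{k,i}|-\rho_k\big|
 &\le m\ell_k(\sqrt\kappa+2)\sqrt{\xi_k},\label{steps}\\
\sum_{i\notin\I_k}(\kappa\rho_k-|d_{k,i}|)^2
 &\le n\kappa^2\ell_k^2\xi_k.\label{flat}
\end{align}
\end{lemma}

\begin{proof}
We omit the index $k$. Let $\omega=\min_{i\in\I}|r_i|$, so that $\omega\le\rho$.
The eigenvalues of $E^TAE$ lie in $[\mu,1]$. Hence $m\rho^2\le S(r)$. Moreover,
\begin{equation}\label{chain}
n\ell^2\le\|r\|_2^2\le m\rho^2+(n-m)\omega^2\le n\rho^2 .
\end{equation}
This proves the first assertion.

The matrix $(E^TAE)^{-1}-I$ has its eigenvalues in $[0,\kappa]$, so
\[
\|y-E^Tr\|_2^2\le\kappa\,(S(r)-m\rho^2)\le\kappa m\ell^2\xi .
\]
From (\ref{chain}) and $n\ge2m$ we get
$\rho^2-\omega^2\le2(\rho^2-\ell^2)\le2\ell^2\xi$. Therefore
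\[
\sum_{i\in\I}(|r_i|-\rho)^2=2m\rho^2-2\rho\sum_{i\in\I}|r_i|
\le2m(\rho^2-\omega^2)\le4m\ell^2\xi .
\]
These two bounds and the Cauchy--Schwarz inequality give (\ref{steps}).

Finally, $\langle r,d\rangle\ge\mu\|d\|_2^2$ implies
$n\ell^2\le\sum_i(2\mu r_id_i-\mu^2d_i^2)$. The $i$th term is at most $r_i^2$
for $i\in\I$, and at most $\rho^2-(\rho-\mu|d_i|)^2$ for $i\notin\I$. Thus
$\sum_{i\notin\I}(\rho-\mu|d_i|)^2\le n(\rho^2-\ell^2)\le n\ell^2\xi$, which is
(\ref{flat}).
\end{proof}

\begin{theorem}\label{upper}
There are absolute constants $C$ and $\kappa_0$ with the following property. If
$n\ge2m$ and $A$ is SPD with condition number $\kappa\ge\kappa_0$, then every
run of the $m$D-SPM satisfies, for all $k\ge0$,
\[
\|d_k\|_A^2\le2\Big(1-\frac{m}{nK}\Big)^k\|d_0\|_A^2,\qquad
K=\kappa-\frac1{12\kappa}+C\kappa^{-3/2}.
\]
\end{theorem}

\begin{proof}
All implied constants in this proof are absolute, and we need only consider
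steps with nonzero error. Let $T=\lceil2n/m\rceil$, so that $mT\le3n$. We claim
that the mean $\bar\xi$ of $\xi_k$ over any $T$ consecutive steps with $k\ge1$
satisfies
\begin{equation}\label{mean}
\bar\xi\ge\xi_*:=\mu^2\big(\tfrac1{12}-C_1\sqrt\mu\big)
\end{equation}
for an absolute constant $C_1$.

For $k\ge1$ the residual $r_k$ vanishes on $\I_{k-1}$. Hence
$n\ell_k^2\le\|r_k\|_2^2\le(n-m)\rho_k^2$, and $\xi_k\ge m/n$. In proving
(\ref{mean}) we may therefore assume that $m/n\le\mu^2$ and $\bar\xi\le\mu^2$.
Renumber the $T$ steps as $0,\dots,T-1$, and scale the error so that $\ell_0=1$.
Since
\[
\sum_{j<k}h(1+\xi_j)=\mu k/T+O(\mu^3),
\]
we have $\ell_k=1-\mu k/(2T)+O(\mu^2)$. Lemma \ref{onestep} now gives, for large
$\kappa$,
\begin{equation}\label{target}
\kappa\rho_k=\kappa-k/T+O(\mu+\kappa\xi_k),\qquad \kappa\rho_k\ge\kappa-2.
\end{equation}

Put $\varepsilon_i=\sum_{k:\,i\in\I_k}\big||y_{k,i}|-1\big|$. Throughout these
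steps, $d_{k,i}-d_{0,i}$ is within $\varepsilon_i$ of an integer. By
(\ref{steps}), (\ref{target}) and the concavity of the square root,
\[
\sum_i\varepsilon_i\le mT\Big((\sqrt\kappa+2)\sqrt{\bar\xi}+O(\mu+\bar\xi)\Big)
=O(n\sqrt\mu).
\]
In particular, the moduli of all the corrections add up to $O(n)$. So there are
only $O(\mu n)$ indices $i$ for which $d_{k,i}$ takes both a value $\ge\kappa/2$
and a value $\le-\kappa/2$. We discard them. For each remaining $i$ there is a
sign $\sigma_i$ such that $\sigma_id_{k,i}>-\kappa/2$ for $0\le k<T$.

Let $\psi(z)=\operatorname{dist}(z,\mathbb{Z})^2$. This function is
$1$-Lipschitz, is at most $1/4$, and has mean $1/12$ over its period. For the
remaining $i$ we have
\begin{align*}
(\kappa\rho_k-|d_{k,i}|)^2&\ge\psi(\kappa\rho_k-\sigma_id_{k,i})\\
&\ge\psi(\kappa-\sigma_id_{0,i}-k/T)-\varepsilon_i-O(\mu+\kappa\xi_k).
\end{align*}
The first inequality is clear if $\sigma_id_{k,i}\ge0$. Otherwise
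$|d_{k,i}|<\kappa/2$, and its left side exceeds $1/4$ by (\ref{target}). The mean
over $k$ of $\psi(\kappa-\sigma_id_{0,i}-k/T)$ is $1/12+O(1/T)$, and
$1/T\le\mu^2$. Now sum over all pairs $(k,i)$ such that $i$ was not discarded and
$i\notin\I_k$. Only $O(\mu nT)$ pairs are left out. Using (\ref{flat}) and
$\ell_k\le1$, we obtain
\[
nT\kappa^2\bar\xi\ge nT\big(\tfrac1{12}-O(\sqrt\mu)\big),
\]
which proves (\ref{mean}).

By the inequality between the arithmetic and geometric means, any $T$
consecutive steps with $k\ge1$ multiply the squared $A$-norm of the error by at
most $(1-h(1+\xi_*))^T$. All but at most $T$ of the first $k$ steps can be
divided into such groups, and the other steps do not increase the error. Since
$hT\le3\mu$, we have $(1-h(1+\xi_*))^{-T}\le2$ for large $\kappa$. It remains to
note that $\kappa/(1+\xi_*)=\kappa-1/(12\kappa)+O(\kappa^{-3/2})$.
\end{proof}

The number $1/12$ is thus the variance of a rounding error. To attain
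(\ref{old}), the error components would have to decrease smoothly, but they can
only move by steps of nearly fixed length.

\section{Construction of slowly convergent runs}

We first describe a fictitious run, in which the positions and lengths of the
corrections are prescribed. A correction need not annihilate the residual
component at which it is made, and it may even increase the error.

\begin{definition}
A \emph{pattern} consists of an SPD matrix $M$ of order $\nu$, a number
$\Lambda>0$, times $0\le\tau_0\le\dots\le\tau_{p-1}<1$, and signed coordinate
vectors $f_0,\dots,f_{p-1}\in\mathbb{R}^\nu$. We extend these to all integers $t$
by $\tau_{t+p}=\tau_t+1$ and $f_{t+p}=f_t$, and put
\[
\delta_t=e^{-\Lambda\tau_t},\qquad z_t=\sum_{s\ge t}\delta_sf_s,\qquad
W=\sum_{t=0}^{p-1}\frac{\|z_t\|_M^2-\|z_{t+1}\|_M^2}{\delta_t^2}.
\]
The \emph{index} of the pattern is $W/(2\Lambda\nu)$. The pattern is
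\emph{admissible} if
\[
\lambda_{\max}(M)\le1,\qquad W>p,\qquad
\|Mz_t\|_\infty\le\delta_t\quad\text{for all }t.
\]
\end{definition}

One should think of $z_t$ as the error before the correction $\delta_tf_t$. We
shall place $L$ copies of a pattern on a cycle, in evenly staggered phases, and
couple them so that every correction becomes a true step of the method.

The coupling uses harmonic weights. Let $R$ be a large integer, $L=R^2$, and
$\eta=(\sum_{i=2}^R1/i)^{-1}$, so that $\eta\to0$ as $R\to\infty$. For integers
$-L/2\le s<L/2$, let $\sgn(s)=1$ if $s\ge0$ and $\sgn(s)=-1$ if $s<0$, and set
\[
w_s=\begin{cases}\eta/|s|,&2\le|s|\le R,\\0,&\text{otherwise},\end{cases}
\qquad \widetilde w_s=\sgn(s)w_s,\qquad \varphi(s)=\sum_{|s|<i\le R}w_i .
\]
Let also $\iota(0)=1$, $\iota(-1)=-1$, and $\iota(s)=0$ otherwise. All five
functions are extended with period $L$. Note that $0\le\varphi\le1$, that
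$\varphi(0)=\varphi(\pm1)=1$, and that $|\varphi(s+1)-\varphi(s)|\le\eta$.
Finally, with $\{\tau\}$ the fractional part of $\tau$, put
\[
\chi(\tau)=\frac{e^{-\Lambda\{\tau\}}}{1-e^{-\Lambda}},\qquad \chi_s=\chi(s/L).
\]
The function $\chi$ jumps up by $1$ at each integer.

\begin{lemma}\label{weights}
{\rm(a)} The circulant matrix $(\frac12w_{j-j'})$ of order $L$ has its
eigenvalues in $[-\pi\eta,1]$. The circulant matrix $(\widetilde w_{j-j'})$ has
spectral norm at most $2(1+\pi)\eta$.

{\rm(b)} For fixed $\Lambda$ and $R\to\infty$, uniformly in $s$,
\begin{align*}
\tfrac12\textstyle\sum_{|i|\le R}w_i\chi_{s+i}
 &=\chi_s-\tfrac12\sgn(s)\varphi(s)+o(1),\\
\chi_{s+1}+\chi_{s-1}&=2\chi_s-\iota(s)+o(1),\\
\textstyle\sum_{|i|\le R}\widetilde w_i\chi_{s+i}&=\varphi(s)+o(1).
\end{align*}
\end{lemma}

\begin{proof}
(a) The eigenvalues of the first matrix have the form
$\eta\sum_{s=2}^R\cos(s\omega)/s$, and those of the second have moduli
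$2\eta|\sum_{s=2}^R\sin(s\omega)/s|$, where $0\le\omega\le\pi$. The case
$\omega=0$ is trivial. For $\omega>0$, the terms with $s\le1/\omega$ are positive
in the cosine sum and contribute at most $1$ to the sine sum. By partial
summation, the other terms of either sum add up to at most
$\omega/\sin(\omega/2)\le\pi$ in modulus.

(b) Let $-L/2\le s<L/2$ and $|i|\le R$. Up to $O(R/L)$, the difference
$\chi_{s+i}-\chi_s$ is $1$ if $s<0\le s+i$, is $-1$ if $s+i<0\le s$, and is $0$
otherwise. Summing against the weights gives the three formulas. For $s<0$ there
is an additional error of at most $w_s\le\eta$.
\end{proof}

\begin{theorem}\label{real}
Let an admissible pattern with matrix $M$ and index $K_0$ be given, and let
$\kappa>1/\lambda_{\min}(M)$ and $0<K<K_0$. Then there are an SPD matrix $A_1$ of
some order $n_1$, with unit diagonal and condition number at most $\kappa$, a
number $\vartheta\in(0,1)$ with $\vartheta^2>e^{-1/(n_1K)}$, and an initial
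error, such that the method with $m=1$ has the following property. For every
$k\ge0$ we have $\|r_k\|_\infty=\vartheta^k$, and this maximum is attained at
exactly one index.
\end{theorem}

\begin{proof}
\emph{Step 1: preparing the pattern.} Let $\lambda_0=\lambda_{\min}(M)$. Fix
$0<c<\lambda_0/8$ so small that
\[
\frac{1+6c}{\lambda_0-8c}\le\kappa,\qquad(1-3c)W>p,\qquad(1-3c)K_0>K.
\]
Replace $M$ by $(1-3c)M$, which multiplies $W$ by $1-3c$. Form the direct sum of
$q$ copies of the resulting pattern. Add one uncoupled coordinate with diagonal
entry $1$, corrected with alternating signs at the times $s/(2q')$,
$0\le s<2q'$, where $q'=\lceil q(W-p)/2\rceil$. Merge all the corrections in
order of time, keeping the order within each copy.

Before a correction of length $\delta$, the added coordinate has error and
residual of modulus $\delta/(1+e^{-\Lambda/(2q')})$. For large $q$ this is less
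than $(1-3c)\delta$. Its contribution to $W$ is
$2q'\tanh(\Lambda/(4q'))\le\Lambda/2$. Since the lengths do not increase with
time, the merged pattern satisfies $\|Mz_t\|_\infty\le(1-3c)\delta_t$. Its order
is $q\nu+1$, and its values of $p$ and $W$ are both $qW+O(1)$.

We take $q$ large and then perturb the times slightly, without changing their
order. From now on $M,\nu,p,W$ refer to the pattern so obtained. Its matrix has
its eigenvalues in $[\lambda_0-3c,1]$, and we can arrange that
\begin{equation}\label{prep}
\|Mz_t\|_\infty\le(1-2c)\delta_t,\qquad
\Big|\frac Wp-1\Big|<\frac c2,\qquad p\ge\frac8c,\qquad
\frac{p}{2\Lambda\nu}>K,
\end{equation}
and that $1,\tau_0,\dots,\tau_{p-1}$ are linearly independent over $\mathbb{Q}$.
Put
\[
r_t^-=Mz_t/\delta_t,\qquad r_t^+=Mz_{t+1}/\delta_t,\qquad
\beta_t^*=\tfrac12\langle r_t^-+r_t^+,f_t\rangle .
\]
Then $\|r_t^\pm\|_\infty\le1-2c$, $r_t^--r_t^+=Mf_t$, and
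$W=2\sum_{t=0}^{p-1}\beta_t^*$.

\medskip
\emph{Step 2: the matrix and the run.} The pattern is now fixed, and
$R\to\infty$. The letters $t,u,v$ range over $0,\dots,p-1$. Let
$J_t=\lfloor L\tau_t\rfloor$. The independence of the times has the following
consequence.
\begin{quote}
$(*)$ For any fixed integers $c_t$, not all zero, the distance from
$\sum_tc_tJ_t$ to $L\mathbb{Z}$, divided by $R$, tends to infinity.
\end{quote}
Let $n_1=\nu L$, and write a vector of $\mathbb{R}^{n_1}$ as an $L$-periodic
sequence of blocks $x(j)\in\mathbb{R}^\nu$. For a parameter $\beta\in[-1,1]^p$,
put $a=\frac2p\sum_t\beta_t$ and define $A$ and $B$ by
\begin{align*}
(Ax)(j)&=ax(j)-\tfrac12\big((a-2c)I-M\big)\sum_{|i|\le R}w_ix(j+i)\\
&\qquad-c\big(x(j+1)+x(j-1)\big)+(Bx)(j),\\
(Bx)(j)&=\sum_{t,u}\frac{\beta_u-\beta_t}{p}\,f_tf_u^T
\sum_{|i|\le R}\widetilde w_i\,x(j-J_t+J_u-i).
\end{align*}
The $(j,j')$ block of $B$ is
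\begin{equation}\label{block}
\sum_{t,u}\frac{\beta_u-\beta_t}{p}\,\widetilde w_{j-j'-J_t+J_u}\,f_tf_u^T .
\end{equation}
Since $\widetilde w$ is odd, $B$ and $A$ are symmetric. By $(*)$, the diagonal
blocks of $B$ vanish for large $R$, so all diagonal entries of $A$ equal $a$. By
Lemma \ref{weights}(a), $\|B\|_2=o(1)$. The absolute row sums of $A$ are bounded
independently of $R$.

For $k=lp+t$, let $g_k$ be the signed coordinate vector that equals $f_t$ in
block $J_t-l$ and vanishes in the other blocks. We call $t$ the type of $k$.
Define
\[
\vartheta=e^{-\Lambda/(pL)},\qquad d_k=\sum_{k'\ge k}\vartheta^{k'}g_{k'} .
\]
The last inequality in (\ref{prep}) says that $\vartheta^2>e^{-1/(n_1K)}$. We
shall choose $\beta$ so that the $d_k$ are the errors of the method. Since
$d_{k+p}(j)=\vartheta^pd_k(j+1)$ and $A$ commutes with the cyclic shift, it is
enough to examine $0\le k<p$.

We also record that, for large $R$,
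\begin{equation}\label{orth}
\langle Ag_k,g_{k'}\rangle=0\qquad\text{if }0<|k-k'|<p .
\end{equation}
Indeed, $k=lp+t$ and $k'=l'p+u$ with $t\ne u$ and $|l-l'|\le1$. By $(*)$ the
blocks $J_t-l$ and $J_u-l'$ are too far apart to be coupled by $A-B$. Again by
$(*)$, only the pair $(t,u)$ can contribute to (\ref{block}) for these blocks,
and its weight is $\widetilde w_{l'-l}=0$.

\medskip
\emph{Step 3: the residual.} Fix $0\le k<p$. All terms $o(1)$ below are uniform
in $j$ and $\beta$. Let $j_t\in\{J_t,J_t-1\}$ be the block of the first $g_{k'}$
of type $t$ with $k'\ge k$, and let $s_t=j_t-j$, reduced modulo $L$ to
$[-L/2,L/2)$. Summing geometric series gives
\[
d_k(j)=\sum_t\chi_{s_t}f_t+o(1).
\]
Lemma \ref{weights}(b) therefore yields
\[
(Bd_k)(j)=\sum_{t,u,v}\frac{\beta_u-\beta_t}{p}\langle f_u,f_v\rangle\,
\varphi(j_t-j_u+j_v-j)f_t+o(1).
\]
The terms with $u=t$ vanish. Those with $v=u$ add up to
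$\sum_t(a/2-\beta_t)\varphi(s_t)f_t$. Let $G(j)$ be the sum of the terms with
$u\notin\{t,v\}$. Applying Lemma \ref{weights}(b) to $A-B$ as well, we find
\begin{equation}\label{res}
\begin{split}
(Ad_k)(j)={}&Md_k(j)
+\tfrac12\sum_t\sgn(s_t)\varphi(s_t)\big((a-2c)I-M\big)f_t\\
&+\sum_t\big(c\,\iota(s_t)+(a/2-\beta_t)\varphi(s_t)\big)f_t+G(j)+o(1).
\end{split}
\end{equation}
For $u\notin\{t,v\}$, the coefficients of the combination $J_t-J_u+J_v$
determine $u$ and the unordered pair $t,v$, and one of them is negative. So by
$(*)$, at most two terms of $G(j)$ are nonzero, and $G(j)=0$ if $|s_t|\le R$ for
some $t$. In particular $\|G(j)\|_\infty\le4/p\le c/2$.

To evaluate $Md_k(j)$, note that for every integer $s$,
\[
\sum_t\chi(\tau_t-\tau)f_t=e^{\Lambda\tau}z_s\qquad
\text{if }\tau_{s-1}<\tau\le\tau_s,
\]
and that $e^{\Lambda\tau}\delta_s\le1$ on this interval. Suppose first that
$|s_t|>R$ for all $t$. Then $d_k(j)$ is within $o(1)$ of this sum at $\tau=j/L$,
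and (\ref{prep}) and (\ref{res}) give
\begin{equation}\label{far}
\|(Ad_k)(j)\|_\infty\le1-\tfrac32c+o(1).
\end{equation}
Otherwise there is exactly one $t$ with $|s_t|\le R$. Write $s=s_t$ and
$\varphi=\varphi(s)$. Let $r=r_t^-$ if $s\ge0$, and $r=r_t^+$ if $s<0$. Then
$Md_k(j)=r+o(1)$, and (\ref{res}) becomes
\begin{align*}
(Ad_k)(j)={}&(1-\varphi)r+\varphi\,\frac{r_t^-+r_t^+}{2}\\
&+\Big(\sgn(s)\varphi\,(a/2-c)+\varphi\,(a/2-\beta_t)+c\,\iota(s)\Big)f_t+o(1).
\end{align*}
The components orthogonal to $f_t$ have modulus at most $1-2c+o(1)$. The
component along $f_t$ is, up to $o(1)$,
\begin{equation}\label{near}
(1-\varphi)\langle r,f_t\rangle+\varphi\,(\beta_t^*-\beta_t)+c\,\iota(s)+
\begin{cases}\varphi\,(a-c),&s\ge0,\\ \varphi\,c,&s<0.\end{cases}
\end{equation}

\medskip
\emph{Step 4: the choice of $\beta$.} Taking $t=k$ and $s=0$ in (\ref{near}), we
obtain
\[
\vartheta^{-k}\langle Ad_k,g_k\rangle-a=\beta_k^*-\beta_k+o(1),\qquad0\le k<p.
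\]
The left sides form an affine function of $\beta$. It converges to
$\beta^*-\beta$ uniformly on $[-1,1]^p$, so its coefficients converge, and
$\beta^*$ is an interior point of this cube. For large $R$ it therefore has a
zero $\beta=\beta^*+o(1)$ in the cube. With this choice,
\begin{equation}\label{exact}
\langle Ad_k,g_k\rangle=a\vartheta^k\qquad\text{for all }k.
\end{equation}
Moreover $a=W/p+o(1)$, so $|a-1|<c/2$ for large $R$.

Let $0\le k<p$ again. The components along $f_t$ with $s_t=0$ are precisely
those along $g_k,\dots,g_{k+p-1}$. By Step 3, every other component of $Ad_k$ has
modulus at most $a-c+o(1)$, which is less than $a\vartheta^k$ for large $R$. For
$k<k'<k+p$, relations (\ref{orth}) and (\ref{exact}) give
\[
\langle Ad_k,g_{k'}\rangle=\langle Ad_{k'},g_{k'}\rangle
=a\vartheta^{k'}<a\vartheta^k .
\]
So the component along $g_k$ is the only largest one. By (\ref{exact}), the step
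at this component replaces $d_k$ by $d_k-\vartheta^kg_k=d_{k+1}$.

\medskip
\emph{Step 5: the spectrum.} Remove $B$ and the terms with the explicit factor
$c$ from the definition of $A$. This changes $A$ by at most $4c+o(1)$ in the
spectral norm. By Lemma \ref{weights}(a), the remaining matrix has eigenvalues
$(1-\omega)a+\omega\lambda$, where $\lambda$ is an eigenvalue of $M$ and
$-\pi\eta\le\omega\le1$. For large $R$ the spectrum of $A$ thus lies in
$[\lambda_0-8c,1+6c]$. The matrix $A_1=A/a$ has all the required properties.
\end{proof}

The passage from one index to $m$ indices needs only direct sums.

\begin{theorem}\label{blocks}
Under the assumptions of Theorem \ref{real}, there is a number $N_0$ with the
following property. For all $m\ge1$ and $n\ge N_0m$ there are an SPD matrix $A$
of order $n$, with unit diagonal and condition number $\kappa$, and an initial
error $d_0\ne0$, such that each set $\I_k$ is uniquely determined and
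\begin{equation}\label{slow}
\|d_k\|_A^2=Q^k\|d_0\|_A^2\quad(k\ge0)\qquad
\text{for a constant }Q>1-\frac{m}{nK}>0 .
\end{equation}
\end{theorem}

\begin{proof}
Take $A_1$, $n_1$ and $\vartheta$ from Theorem \ref{real}, and let
$q=\lfloor(n-2)/(mn_1)\rfloor$. Let $A$ be the direct sum of $qm$ copies of
$A_1$, the matrix
$\left(\begin{smallmatrix}1&\zeta\\ \zeta&1\end{smallmatrix}\right)$, and an
identity matrix. The condition number of $A$ is at most $\kappa$ for $\zeta=0$
and tends to infinity as $\zeta\to1$. We choose $\zeta\in[0,1)$ so that it equals
$\kappa$.

Divide the copies into groups $0,\dots,q-1$ of size $m$. In each copy of group
$i$, start from $\vartheta^{i/q}$ times the initial error of Theorem \ref{real}.
Elsewhere start from zero. We show by induction that before step $k=lq+i$, where
$0\le i<q$, each copy in the groups below $i$ has made $l+1$ steps of its own
run, and each other copy has made $l$. If so, the largest residual modulus is
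$\vartheta^{k/q}$, and it is attained at exactly $m$ indices, one in each copy of
group $i$. Thus $E_k^TAE_k=I$, and each of these copies makes its next step.

It follows that $S(r_k)=m\vartheta^{2k/q}$. Since $d_k\to0$, summation gives
$\|d_k\|_A^2=Q^k\|d_0\|_A^2$ with $Q=\vartheta^{2/q}$. As $n/m\to\infty$ we have
$qn_1m/n\to1$. Hence $Q>e^{-m/(nK)}>1-m/(nK)>0$ for large $n/m$.
\end{proof}

\section{Examples and sharpness of the estimate}

It remains to find admissible patterns of large index. In both examples
$\mu=1/\kappa$.

\begin{example}\label{ex1}
Let $\kappa>1$. Take $\nu=p=1$, $M=(\mu)$, $\tau_0=0$, $f_0=1$ and
$e^{-\Lambda}=1-\mu$. Then $Mz_t=\delta_t$ and $W=2-\mu>1$, so the pattern is
admissible. The trapezoidal rule for $\int_{1-\mu}^1dx/x$ gives
$\Lambda<\mu(2-\mu)/(2-2\mu)$. Hence the index satisfies
\[
\frac{2-\mu}{-2\log(1-\mu)}>\kappa-1 .
\]
\end{example}

In this example the residual stays constant between corrections, while the
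permitted level $e^{-\Lambda\tau}$ falls. The next example removes this loss. A
small proportion of additional coordinates, whose signs change like the digits
of a binary counter, makes the other residuals follow the falling level.

\begin{example}\label{ex2}
Let $\kappa$ be large, and put
\[
D=\lfloor\sqrt\kappa\rfloor,\qquad \alpha=\lfloor2\kappa\rfloor-D-3,\qquad
N=2^J,\qquad\theta=1-\mu/N,
\]
where $J$ is a large integer. Note that
\begin{equation}\label{sigma}
2-2\mu\le\mu(\alpha+D+2)\le2-\mu .
\end{equation}
The coordinates of $\mathbb{R}^N$ are indexed modulo $N$, and
$P=I-\one\one^T/N$.

\medskip
\emph{The matrix.} We define two matrices $X$ and $Y$ with $N$ columns. The
matrix $X$ contains each row $e_s^T$ exactly $\alpha DN$ times. For every
$0\le j<J$ and $0\le s<2^j$, the matrix $Y$ contains $2^j$ copies of the row whose
entry in column $t$ is $(-1)^{(t-s)/2^j}$ if $2^j$ divides $t-s$, and $0$
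otherwise. The numbers of rows are $\nu_1=\alpha DN^2$ and $\nu_2=(N^2-1)/3$.
Each column of $Y$ has $N-1$ nonzero entries. If $2^v$ is the largest power of
$2$ dividing the difference of two distinct column indices, the inner product of
these columns of $Y$ is $\sum_{j<v}2^j-2^v=-1$. Therefore
\[
X^TX=\alpha DN\,I,\qquad Y^TY=NP,\qquad YP=Y .
\]
Let
\[
V=\begin{pmatrix}-XP\\ DY\end{pmatrix},\qquad\text{so that}\qquad
V^TV=DN(\alpha+D)P .
\]
For a large integer $H$, let $\nu=H(\nu_1+\nu_2)$, and divide a vector
$z\in\mathbb{R}^\nu$ into $H$ layers $z^1,\dots,z^H$ of length $\nu_1+\nu_2$.
Define the symmetric matrix $M$ by
\[
(Mz)^i=\mu\big(z^i+Vu(z)\big),\qquad u(z)=\frac1{2DNH}\sum_{i=1}^HV^Tz^i .
\]
Its eigenvalues are $\mu$ and $\mu(\alpha+D+2)/2<1$.

\medskip
\emph{The corrections.} Let $\Lambda=-N\log\theta$. The corrections are grouped
in rounds. Those of round $t$ all have time $t/N$, and hence length $\theta^t$. A
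round consists of two passes through the layers. From each layer in turn,
\[
\text{the first pass subtracts }\theta^t\begin{pmatrix}Xe_t\\ \alpha Ye_t\end{pmatrix},
\qquad
\text{the second subtracts }\theta^t\begin{pmatrix}0\\2Ye_t\end{pmatrix}.
\]
An entry $\pm l\theta^t$ is subtracted as $l$ equal corrections, and the order
within a layer is arbitrary. Thus $p=H(\nu_1+(\alpha+2)N(N-1))$. The matrix $V^T$
maps the two displayed vectors to $0$ and $2DN\theta^tPe_t$, respectively.

At the start of round $t$, put $x=\sum_{s\ge t}\theta^se_s\in\mathbb{R}^N$. Then
$u(z)=Px$ and $x-Px=\kappa\theta^t\one$. In every layer,
\begin{equation}\label{start}
z^i=\begin{pmatrix}Xx\\(\alpha+2)Yx\end{pmatrix},\qquad
(Mz)^i=\begin{pmatrix}\theta^t\one\\ \mu(\alpha+D+2)Yx\end{pmatrix}.
\end{equation}
Each entry of $Yx$ is an alternating geometric series with sum
$\pm\theta^s/(1+\theta^{2^j})$, where $t\le s<t+2^j$. Since $\theta^N\ge1-\mu$,
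its modulus lies between $\theta^t(1-\mu)/2$ and $\theta^t/(2-\mu)$. By
(\ref{sigma}), $\|Mz\|_\infty\le\theta^t$ at the start of the round.

We next check the states inside the round. The number of corrections in one
layer does not depend on $H$. So at every such state
\[
u(z)=Px-\omega\theta^tPe_t+O(\theta^t/H),
\]
where $\omega=0$ during the first pass and $0\le\omega\le1$ during the second.
The constant in this error term depends on $\kappa$ and $N$. Up to
$O(\theta^t/H)$, the residual components are as follows.
\begin{itemize}
\item At a row $e_s^T$ of $X$ with $s\not\equiv t$, the residual is
$\theta^t(1-\mu\omega/N)$.
\item At a row $e_t^T$ of $X$, it is $\theta^t$ before the correction of that
coordinate, because then $\omega=0$. Afterwards it is
$\theta^t(1-\mu+\mu\omega(1-1/N))$.
\item At a row of $Y$ that has been corrected $l$ times in this round, it is the
value in (\ref{start}) minus $\mu\theta^t(l+D\omega)$ times the corresponding
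entry of $Ye_t$. As $0\le l+D\omega\le\alpha+D+2$, it lies between its values at
the starts of rounds $t$ and $t+1$.
\end{itemize}
Thus $\|Mz\|_\infty\le(1+O(1/H))\theta^t$ throughout round $t$.

\medskip
\emph{The index.} By (\ref{start}) and $\|Yx\|_2^2=N\|Px\|_2^2$, at the start of
round $t$ we have $\|z\|_M^2=\theta^{2t}H\mathcal{E}$, with $\mathcal{E}$
independent of $t$ and $H$. The bounds on the entries of $Yx$, together with
(\ref{sigma}), give
\[
\mathcal{E}=\kappa\nu_1+\frac{\alpha+2}{2}\,(1+O(\mu))\,\nu_2
=\kappa(\nu_1+\nu_2)-\Big(\frac D2+O(1)\Big)\nu_2,
\]
where the constants are absolute. Also $W=N(1-\theta^2)H\mathcal{E}$ and
$\mathcal{E}\ge\kappa\nu_1$. For large $\kappa$ it follows that
\[
\frac Wp\ge\frac{2-\mu/N}{1+(\alpha+2)/(\alpha D)}>\frac32 .
\]
As $N\to\infty$, we have $N(1-\theta^2)/(2\Lambda)\to1$ and
$\nu_2/(\nu_1+\nu_2)\to1/(3\alpha D+1)$. Moreover,
\[
\frac{D/2+O(1)}{3\alpha D+1}=\frac1{12\kappa}+O(\kappa^{-3/2}).
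\]
We fix $N$ so large that the index is $\kappa-1/(12\kappa)+O(\kappa^{-3/2})$.
Finally, we divide $M$ by the factor $1+O(1/H)$ found above and take $H$ large.
This gives an admissible pattern with $\lambda_{\min}(M)$ as close to $1/\kappa$
as we wish, and with index $\kappa-1/(12\kappa)+O(\kappa^{-3/2})$.
\end{example}

\begin{theorem}\label{lower}
There are absolute constants $C$ and $\kappa_0$ with the following property.
Suppose that either
\begin{itemize}
\item[\rm(a)] $\kappa>1$ and $K=\kappa-1$, or
\item[\rm(b)] $\kappa\ge\kappa_0$ and
$K=\kappa-\dfrac1{12\kappa}-C\kappa^{-3/2}$.
\end{itemize}
Then there is a number $N_0(\kappa)$ such that, for all $m\ge1$ and
$n\ge N_0(\kappa)m$, some SPD matrix of order $n$ with unit diagonal and
condition number $\kappa$ has a run of the $m$D-SPM, with $d_0\ne0$ and uniquely
determined sets $\I_k$, that satisfies {\rm(\ref{slow})}.
\end{theorem}

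\begin{proof}
For (a), use Example \ref{ex1} with a number slightly smaller than $\kappa$. By
continuity its index still exceeds $\kappa-1$. For (b), use Example \ref{ex2}
with $\kappa-\kappa^{-2}$ in place of $\kappa$ and with $H$ large. Its index
exceeds $K$ if $C$ is large enough. In both cases $\lambda_{\min}(M)>1/\kappa$,
so Theorem \ref{blocks} applies.
\end{proof}

On these runs no bound $\|d_k\|_A^2\le C'(1-m/(nK))^k\|d_0\|_A^2$ can hold for
all $k$, even if $C'$ depends on $A$ and $d_0$. Diagonal scaling and the rule for
breaking ties have no effect on them.

\section{Conclusion}

We have determined, for large $\kappa$ and sufficiently large $n/m$, how much the
estimate (\ref{old}) can be improved in terms of $m$, $n$ and $\kappa$. The
condition number in it can be lowered by $1/(12\kappa)+O(\kappa^{-3/2})$ and by
no more. For every $\kappa>1$, an estimate valid for all $n$ cannot lower it by
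$1$. These are worst-case statements. The initial guesses are special, and the
threshold $N_0(\kappa)$ given by the proof is extremely large, so the examples do
not describe the behaviour of the method on typical systems. We have not
determined the exact worst-case rate for a fixed $\kappa$, or for moderate values
of $n/m$.

\end{document}
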